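# MARGINAL CONSISTENCY OF RANDOM REGRESSION VIEWS FOR PREDICTORS OF GAUSSIAN TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical regression seeks the central subspace by discarding directions that are redundant in low-dimensional marginal views. Its validity rests on the *marginal consistency assumption*. We prove this assumption for almost every view of every dimension, provided that the regression is not piecewise constant and the predictor density is of Gaussian type. This class of densities contains all finite normal mixtures and all sub-Gaussian laws with added normal noise. Under the same conditions we identify the marginal central subspace. Apart from a rotationally symmetric exception, it is the projection of one fixed space, the sum of the central subspace and the non-normal subspace of the predictors. It follows that iteration through random views almost surely loses no information, and either reaches the central subspace or never moves. Outside the class, we exhibit a logistic regression with an analytic sub-Gaussian predictor density for which marginal consistency fails in almost every five-dimensional view. All results are at the population level.

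*Key words and phrases:* Central subspace, characterization of normality, graphical regression, random projections, sufficient dimension reduction.

## 1. Introduction

Consider a real response $Y$ and a predictor $Z\in\mathbb R^p$, standardized to have mean $0$ and covariance $I$. A subspace $U$ is a *dimension-reduction subspace* (DRS) if $Y\perp\!\!\!\perp Z\mid P_UZ$, where $P_U$ is the orthogonal projection on $U$. The smallest DRS is the *central subspace* $S=S_{Y|Z}$. Graphical regression asks whether $S$ can be found from plots alone (Cook and Wetzel (1993), Cook (1994, 1998)).

Chiaromonte and Cook (2002) proposed an iteration for this purpose. One selects a low-dimensional subspace $T$, called a *window*, and reads the marginal central subspace $S_T=S_{Y|P_TZ}$ off the view $\{Y,P_TZ\}$. One then discards the rest of $T$ and repeats. A step loses no information exactly when

$$S_T\supseteq P_TS. \tag{1.1}$$

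They called (1.1) the marginal consistency assumption, and argued informally that it should seldom fail. They also noted that the iteration may stop early, because $S_T$ can be larger than $P_TS$. They showed that normal predictors prevent this inflation, and suggested trying further windows when the iteration stalls.

Two questions thus underlie the method: is (1.1) true, and when does the iteration arrive at $S$? We answer both for randomly chosen windows, under the conditions of Subsection 2.2, by computing $S_T$.

### 1.1 *A first example*

Let $p=10$ and $Y=m(Z_1)+\varepsilon$, with $m$ continuous and non-constant and $\varepsilon\perp\!\!\!\perp Z$. If $Z$ is normal, almost every two-dimensional window has $S_T=P_TS$, and 3D plots lead to $S=\mathrm{Span}(e_1)$.

Now keep the coordinates independent, but let $Z_2$ be a bimodal mixture of two normals. This variable is independent of the response and of all the other predictors. The linearity and constant variance conditions of inverse regression still hold exactly. Nevertheless, our theorem shows that almost every two-dimensional window is now irreducible, so that trying more random windows cannot help. Almost every three-dimensional window has $S_T=P_T\mathrm{Span}(e_1,e_2)$, and eight such views recover $S$.

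### 1.2 *Earlier work and outline*

Cook (1994) and Chiaromonte and Cook (2002) bound $S_T$ from above. In particular, they obtain $S_T\subseteq P_TS$ for normal $Z$. For one-dimensional windows, the lower bound (1.1) says that a random projection detects dependence, which follows under moment conditions from the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007). For larger windows we know of no earlier proof of (1.1) for a nonparametric class of regressions. The difficulty is that the redundant direction is unknown and moves with the window.

Later work has mostly changed the method. Li and Dong (2009) and Ma and Zhu (2012) remove predictor conditions from non-graphical estimators. Yin and Hilafu (2015) reduce blocks of predictors sequentially, but retain the other predictors in each step. Hall and Li (1993) and Leeb (2013) study random projections as $p\to\infty$ and obtain approximately linear conditional means. Our statements are exact and hold for fixed $p$. Their proof extends Eaton's (1986) characterization of spherical laws, within our class of densities, to conditional means that are linear in only one direction.

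Section 2 introduces the conditions and two preliminary results. Section 3 contains the main theorem, and Section 4 applies it to the iteration. Section 5 gives counterexamples outside our class, and Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2. Windows and the visible subspace

Let $\mathcal F$ be the set of functions $g(z)=\Pr(Y\in B\mid Z=z)$, with $B$ Borel. Suppose $Z$ has a positive density. Then $U$ is a DRS if and only if $\partial_vg=0$, in the sense of distributions, for all $g\in\mathcal F$ and $v\perp U$. Hence $S$ exists, and $S^\perp$ consists of all such $v$. The same holds in every window.

We write $d=\dim S$, $Q_U=I-P_U$, and $K_T=T\cap S_T^\perp$ for the discarded part of $T$. Thus (1.1) means $K_T\perp S$. "Almost every $T$" refers to the uniform distribution on subspaces of a given dimension.

### 2.1 *From views to the whole regression*

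The first result needs only a density.

**PROPOSITION 2.1.** *Let $Z$ have a density, and let $L$ be a subspace with $\dim L\le r<k\le p$. Suppose that, for a dense set of $k$-dimensional windows $T\supseteq L$, there is a subspace $U$ with $L\subseteq U\subseteq T$, $\dim U\le r$ and $Y\perp\!\!\!\perp P_TZ\mid P_UZ$. Then the regression of $Y$ on $Z$ has an $r$-dimensional DRS containing $L$.*

For example, if every 3D plot has at most 1D structure, so does the regression. Let $r_k$ be the largest value of $\dim S_T$ over $k$-dimensional windows. Taking $L=\{0\}$ gives

$$r_k\ge\min(k,d). \tag{2.1}$$

### 2.2 *Conditions*

We say that a density $f$ is of *Gaussian type* if it is positive on $\mathbb R^p$ and extends to an entire function satisfying, for some $C,\delta>0$,

$$|f(x+iy)|\le C\exp(-\delta|x|^2+C|y|^2),\qquad x,y\in\mathbb R^p. \tag{2.2}$$

This is a classical Gelfand–Shilov condition. It is preserved by invertible affine maps and by marginalization. It holds for every finite mixture of nonsingular normal densities. It also holds for the sum of any sub-Gaussian vector and an independent nonsingular normal vector, however small the latter. The class is therefore dense in total variation among all densities. It imposes no symmetry and no linearity of conditional means.

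We call the regression *piecewise constant* if there is a real-analytic $\psi\not\equiv0$ on $\mathbb R^p$ such that every $g\in\mathcal F$ agrees almost everywhere with a locally constant function on $\{\psi\ne0\}$. An example is $Y=1\{Z_1>0\}$. The main theorem excludes these regressions and makes no other demand on $Y\mid Z$.

A conditional law that is weakly continuous in $z$ and not constant is never piecewise constant. Indeed, almost every line meets $\{\psi=0\}$ in a discrete set, so continuity would make the law constant along that line.

**PROPOSITION 2.2.** *Let $Z$ have a density of Gaussian type, and let $k<p$. Then $\dim S_T=r_k$ for almost every $k$-dimensional $T$. Moreover, if $\dim L\le k$ and $S_T\subseteq P_TL$ on a nonempty open set of windows, this inclusion holds for almost every $T$.*

### 2.3 *The visible subspace*

Let $N$ be the smallest subspace such that $Q_NZ$ is standard normal on $N^\perp$ and independent of $(Y,P_NZ)$. We call $N$ the *visible subspace*. With $\phi$ the standard normal density,

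$$N=S+G^\perp,\qquad G=\{v:\partial_v(f/\phi)=0\}.$$

Here $G^\perp$ is the non-normal subspace of the predictors, the target of non-Gaussian component analysis (Blanchard *et al.* (2006)).

The component of $Z$ in $T\cap N^\perp$ is independent of $Y$ and the remaining coordinates jointly. Since $P_TN$ is the orthogonal complement of $T\cap N^\perp$ in $T$,

$$S_T\subseteq P_TN\qquad\text{for every }T. \tag{2.3}$$

## 3. What almost every view shows

The bound (2.3) looks crude, since $N$ contains every non-normal direction, relevant or not. Our main result says that it is attained, with one exception.

**THEOREM 3.1.** *Let $Z$ be standardized with a density of Gaussian type, and suppose that the regression is not piecewise constant. For each $1\le k<p$, one of the following holds.*

(a) *$S_T=P_TN$ for almost every $k$-dimensional $T$.*

(b) *$S_T=P_TS$ for almost every $k$-dimensional $T$, with $d<k$ and $N\ne S$. In this case the law of $(Y,Z)$ is invariant under all orthogonal transformations of $S^\perp$. Furthermore, outside the zero set of a nonzero analytic function, every point has a neighborhood on which $\mathcal F$ spans a space of dimension at most $d+1$.*

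### 3.1 *Marginal consistency*

Since $N\supseteq S$, both alternatives give (1.1).

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1, marginal consistency holds for almost every window of every dimension.*

For normal $Z$ no condition on the response is needed. There $N=S$, and (2.1), (2.3) and Proposition 2.2 give $S_T=P_TS$ for almost every $T$.

### 3.2 *The symmetric exception*

Alternative (b) does occur. Let $F$ be the sum of two centered spherical normal densities with different variances, and take

$$\Pr(Y=\pm1,\ X\in dx)\propto F(x)e^{\pm x_1}dx.$$

The reflection $Q_Tx\mapsto-Q_Tx$ shows that the log odds given $P_TX$ equal $2e_1'P_TX$. Every view therefore has at most 1D structure, and this remains true after standardization. Yet $(X_2,\dots,X_p)$ given $X_1$ is spherical and non-normal, so $N=\mathbb R^p$. Thus (a) fails for $2\le k<p$.

On the other hand, (b) is impossible for *additive-error regressions*, by which we mean $Y=m(Z)+\varepsilon$ with $m$ continuous and non-constant and $\varepsilon\perp\!\!\!\perp Z$. Off the zero set of any nonzero analytic function there is a point at which $m$ is not locally constant. Near that point, the functions $E(e^{itY}\mid Z=z)=e^{itm(z)}Ee^{it\varepsilon}$, for small $t$, span an infinite-dimensional space.

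For these regressions we obtain a characterization of normality. Within the class (2.2), and for $d<k<p$, the equality $S_T=P_TS$ holds on a set of windows of positive measure *if and only if* $Q_SZ$ is normal and independent of $P_SZ$. Ellipticity is not enough, since a non-normal spherical $Z$ has $N=\mathbb R^p$.

## 4. Iterating with random windows

Fix $k<p$ and put $M_0=\mathbb R^p$. While $\dim M_t>k$, draw a $k$-dimensional $T\subseteq M_t$ uniformly and set $M_{t+1}=M_t\cap K_T^\perp$. Once $\dim M_t\le k$, take $T=M_t$ for a final step.

**THEOREM 4.1.** *Under the conditions of Theorem 3.1, the following statements hold with probability one.*

(i) *Every $M_t$ is a DRS.*

(ii) *If $r_k=k$, then $M_t=\mathbb R^p$ for all $t$.*

(iii) *If $r_k<k$, the iteration reaches $S$ after at most $\lceil(p-k)/(k-r_k)\rceil+1$ views.*

*Under alternative* (a), *and so for all additive-error regressions, $r_k=\min(k,\dim N)$. Under alternative* (b), *$r_k=d$.*

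PROOF. If $M_t$ is a DRS, the regression of $Y$ on $P_{M_t}Z$ has central subspace $S$ and inherits the conditions of Theorem 3.1. Corollary 3.1 gives (i) by induction. Proposition 2.2 gives (ii). For (iii), each random step removes at least $k-r_k$ dimensions, and the final view shows $S$ by (i). The values of $r_k$ follow from Theorem 3.1. ∎

Premature termination thus occurs at the first window or not at all. Under alternative (a), the window size required is governed by $\dim N$, which may be much larger than $d$.

## 5. Failures of marginal consistency

The decay and the complex growth bound in (2.2) both matter.

### 5.1 *Heavy tails*

We use a Fourier construction familiar from the Cramér–Wold problem (see Cuesta-Albertos *et al.* (2007)). Let $f$ be a standardized multivariate $t$ density. Let $\psi\ne0$ be a real Schwartz function whose Fourier transform is supported in small balls around $\pm e_1$. For small $\delta>0$, define a binary response by

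$$\Pr(Y=1\mid Z=z)=\tfrac12+\delta\psi(z)/f(z).$$

This function is non-constant and tends to $1/2$ at infinity, so $S=\mathbb R^p$. If $T$ misses the two balls, the marginal of $\psi$ on $T$ vanishes and $S_T=\{0\}$. For every $k<p$, the probability that (1.1) fails can therefore be arbitrarily close to one.

### 5.2 *Light tails and a curved predictor*

The second example has light tails and fails with probability one. Its algebra comes from Perazzo's (1900) cubic $x_1u_1^2+x_2u_1u_2+x_3u_2^2$, which has vanishing Hessian although it depends on all five variables.

**PROPOSITION 5.1.** *For $u\in\mathbb R^2$ let $q(u)=(u_1^2,u_1u_2,u_2^2,0)'$. Let $(U,X)\in\mathbb R^2\times\mathbb R^4$ have density*

$$f(u,x)\propto\exp\{-u_1^4-u_2^4-\tfrac12|x-q(u)|^2\},$$

*and let $Y$ be binary with log odds $U_1$. After standardization, (1.1) fails for almost every five-dimensional window.*

This density is positive and entire, and it satisfies (2.2) at real arguments.

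PROOF. A five-dimensional view integrates out one direction $\theta=(\alpha,\beta)\in\mathbb R^2\times\mathbb R^4$. For $\beta_4\neq0$, let $w=(\alpha_2^2,-2\alpha_1\alpha_2,\alpha_1^2,w_4)'$, with $w_4$ chosen so that $w'\beta=0$. Put $v=(0,w)$. Then

$$\partial_v\log f=(\alpha_2u_1-\alpha_1u_2)^2-w'x$$

is constant along $\theta$. Translating a line of direction $\theta$ along $v$ thus leaves the conditional law of $U_1$ on it unchanged. So the marginal regression is invariant along $v$ as well as $\theta$.

Let $\Sigma$ be the covariance of $(U,X)$. The standardized window is $T=(\Sigma^{-1/2}\theta)^\perp$, and $K_T$ contains $\Sigma^{-1/2}(v-c\theta)$, where $c=v'\Sigma^{-1}\theta/\theta'\Sigma^{-1}\theta$. Condition (1.1) would force $u_1$ to be constant along $v-c\theta$, that is, $c\alpha_1=0$.

By symmetry and the independence of $U_1$ and $U_2$, the matrix $\Sigma$ is diagonal. Also $\mathrm{Var}(X_i)=1+\lambda_i$, with $\lambda_1,\lambda_2,\lambda_3>0=\lambda_4$. Hence

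$$v'\Sigma^{-1}\theta=-\sum_{i=1}^3\frac{\lambda_i}{1+\lambda_i}\,w_i\beta_i,$$

which is a nonzero polynomial in $\theta$. ∎

## 6. Discussion

For predictors of Gaussian type and regressions that are not piecewise constant, randomizing the window makes marginal consistency automatic. Progress is the demanding requirement. Apart from the symmetric exception, it needs the predictors to be normal and irrelevant outside a subspace of smaller dimension than the window.

Windows chosen from SAVE or pHd directions may lie in the exceptional null set, and our results do not cover them. Such a choice gives up the guarantee of Corollary 3.1. When $r_k=k$, however, only a window in that null set can produce an exact reduction. Our statements also concern exact population structure, and an extra dimension may be too faint to see in a finite sample.

We do not know whether the main theorem extends to piecewise constant regressions with $d\ge1$. We have not classified the regressions in alternative (b), nor treated the corresponding assumption for residual views.

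## Appendix

### *Results for general windows*

PROOF OF PROPOSITION 2.1. Let $g_1,g_2,\dots\in\mathcal F$ correspond to the half-lines with rational endpoints, and put

$$I(T)=\sum_j2^{-j}E\big[E\{g_j(Z)\mid P_TZ\}^2\big].$$

Maximizing an index of this kind is a familiar device; see Yin, Li and Cook (2008). For $U\subseteq T$ we have $I(U)\le I(T)$, with equality if and only if $Y\perp\!\!\!\perp P_TZ\mid P_UZ$.

The $j$th expectation is $\int_Ta^2/b$, where $a$ and $b$ are the marginals of $g_jf$ and $f$ on $T$. Rotations act continuously on $L^1$, marginalization is an $L^1$ contraction, and $a^2/b$ is Lipschitz on $0\le a\le b$. So $I$ is continuous on subspaces of each fixed dimension. Consequently,

$$\text{the relation }\ U\subseteq T,\quad Y\perp\!\!\!\perp P_TZ\mid P_UZ\ \text{ is preserved under limits.} \tag{A.1}$$

The hypothesis therefore holds for every $k$-dimensional $T\supseteq L$, and we may take $\dim U=r$.

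Let $U_*$ maximize $I$ among $r$-dimensional subspaces containing $L$. Given $w\in\mathbb R^p$, choose a $k$-dimensional $T$ containing $U_*$ and $w$. For the corresponding $U$,

$$I(T)=I(U)\le I(U_*)\le I(T).$$

Thus $Y\perp\!\!\!\perp w'Z\mid P_{U_*}Z$, and $E[\{g(Z)-E(g(Z)\mid P_{U_*}Z)\}e^{iw'Z}]=0$ for all $g\in\mathcal F$. Since $w$ is arbitrary, $U_*$ is a DRS. ∎

PROOF OF PROPOSITION 2.2. Let $A$ be a $k\times p$ matrix of rank $k$ with row space $T$. Let $u_g$ and $u$ be the densities of the images of $gf\,dz$ and $f\,dz$ under $A$. A vector $v$ is orthogonal to $S_{Y|AZ}$ exactly when $u\,\partial_vu_g-u_g\,\partial_vu=0$ for all $g$. Taking Fourier transforms, $S_T=A'S_{Y|AZ}$ is spanned by the real and imaginary parts of

$$A'\int_{\mathbb R^k}(2s-\xi)\,\widehat{gf}(A's)\,\hat f(A'(\xi-s))\,ds,\qquad g\in\mathcal F,\ \xi\in\mathbb R^k.$$

By (2.2), $|\widehat{gf}(x+iy)|\le Ce^{C|y|^2}$. A contour shift shows that $\hat f$ satisfies a bound of the form (2.2). These vectors are therefore analytic in $A$ on the connected set of matrices of rank $k$.

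Some $r_k\times r_k$ minor of the spanning vectors is not identically zero, so it is nonzero almost everywhere. This proves the first claim.

For the second, take a basis $l_1,\dots,l_j$ of $L$. The exterior product of each spanning vector with $P_Tl_1\wedge\dots\wedge P_Tl_j$ is analytic and vanishes on an open set, hence everywhere. The $P_Tl_i$ are independent for almost every $T$, and the inclusion follows. ∎

### *Three lemmas*

**LEMMA A.1.** *Let $H\not\equiv0$ be entire of order at most two on $\mathbb C^n$, and suppose $\partial_v^3\log H=0$ on a nonempty open subset of $\mathbb R^n$. Then $\partial_vH/H$ is affine. If $H$ is a standardized density of Gaussian type, then $\partial_v\log H(z)=-v'z$.*

PROOF. The equation holds wherever $H\ne0$, by analytic continuation. So $t\mapsto H(z+tv)$ has no isolated zeros, and the zero set of $H$ is a union of complex lines parallel to $v$. Near a regular point of that set, $H$ is a nonvanishing function times a power of a function invariant along $v$. Hence $\partial_vH/H$ is holomorphic outside a set of codimension two, and so is entire.

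It follows that $H(z+tv)=H(z)e^{q(z,t)}$ with $q$ entire. Hadamard's factorization theorem, applied on complex lines, shows that $q$ is a polynomial of degree at most two. Differentiating at $t=0$ proves the first claim. The second follows from $\int\partial_vH=0$ and $\int z\,\partial_vH=-v$. ∎

**LEMMA A.2.** *Let $f$ be a standardized density of Gaussian type on $S\oplus V$, where $V=S^\perp$ and $\dim V\ge2$. If $f(a,\cdot)$ is elliptical for every $a\in S$, then $f$ is invariant under the orthogonal group of $V$.*

PROOF. The function $\Lambda(a,\eta)=\int_Vf(a,y)e^{\eta'y}dy$ is entire of order at most two. Where $\Lambda(a,0)\ne0$, expand

$$\log\{\Lambda(a,\eta)/\Lambda(a,0)\}=\sum_{j\ge1}C_j(a,\eta)$$

in homogeneous polynomials of $\eta$. For real $a$, ellipticity gives $C_j=0$ for odd $j\ge3$, and

$$C_{2j}(a,\eta)\,C_2(a,\tilde\eta)^j=C_{2j}(a,\tilde\eta)\,C_2(a,\eta)^j.$$

These identities persist for complex $a$.

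Fix independent real vectors $\eta_1,\eta_2$. Let $\mathcal U$ be the set of complex $a$ with $\Lambda(a,0)\ne0$ and $C_2(a,\eta_2)\ne0$. It is the complement of a proper analytic set, so it is connected, and it contains all real $a$. For $a\in\mathcal U$,

$$C_2(a,\eta)=0\quad\Longrightarrow\quad\Lambda(a,\tau\eta)=\Lambda(a,0)e^{\tau C_1(a,\eta)}\ \text{ for all }\tau\in\mathbb C. \tag{A.2}$$

For real $\eta\ne0$, $\Lambda(a,\tau\eta)$ tends to zero as $\tau\to\pm i\infty$, by the Riemann–Lebesgue lemma. An exponential cannot do so in both directions. Thus the quadratic $\zeta\mapsto C_2(a,\eta_1+\zeta\eta_2)$ has no real root for $a\in\mathcal U$.

For real $a$ it has exactly one root in the upper half-plane. By connectedness this is true on all of $\mathcal U$. That root is holomorphic in $a$, and hence constant by the Riemann extension and Liouville theorems. Since $\eta_1,\eta_2$ were arbitrary, the conditional covariance matrices of the slices are multiples of one matrix $\Sigma_0$.

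If $\eta$ is complex with $\eta'\Sigma_0\eta=0$, then (A.2) and Lemma A.1, applied to $\Lambda(a,\tau\eta)$, show that $C_1(a,\eta)$ is affine in $a$. Such vectors span the complexification of $V$. So the conditional mean is affine. Standardization forces it to be zero, and forces $\Sigma_0$ to be scalar. ∎

In the next lemma and in Proposition A.1, a prime on a function denotes its derivative in $t$.

**LEMMA A.3.** *Fix $\nu>0$, and let $u(t)=AR(t)^\nu e^{-t^2/2}$, where $A>0$ and the positive monic quadratic $R$ depend smoothly on a parameter $\tau$ in an interval. Let $\pi_1,\pi_2$ be the monic orthogonal polynomials of degrees one and two for the weight $u$. Suppose that*

$$\partial_\tau(\beta_1\pi_1u)=\gamma_1u',\qquad\partial_\tau(\beta_2\pi_2u)=\gamma_2(\pi_1u)', \tag{A.3}$$

*where the coefficients are smooth functions of $\tau$ and $\beta_1,\beta_2,\gamma_1$ do not vanish. Then $u$ and $R$ are symmetric about the mean of $u$.*

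PROOF. Reparametrize so that $\gamma_1=\beta_1$. Write a dot for $\partial_\tau$ at fixed $t$, and $E$ for expectation under the normalized weight. Put

$$\zeta=\pi_1,\qquad\ell=\dot\zeta,\qquad\sigma=\gamma_2/\beta_2,\qquad R=\zeta^2-2\eta\zeta+\rho,$$

so that $\rho>\eta^2$. Divide the first equation of (A.3) by $\beta_1u$ and compare with $u'/u=-t+\nu R'/R$. This shows that $R$ divides $\zeta\dot R-R'$, and gives

$$\frac{u'}u=\ell-\zeta+\nu\zeta\frac{\dot R}R,\qquad\dot R=2+\frac{2\eta(\zeta-2\eta)}\rho. \tag{A.4}$$

The second equation becomes, for some $C$ free of $t$,

$$\pi_2\,(C+\nu\dot R/R)+\dot\pi_2=\sigma\,(1+\ell\zeta-\zeta^2+\nu\zeta^2\dot R/R).$$

At a root of $R$ we have $\zeta\dot R=R'\ne0$. So $R$ divides $\pi_2-\sigma\zeta^2$, that is,

$$\pi_2=\sigma\zeta^2-hR,\qquad h=\sigma-1.$$

Since $\pi_2=-E\zeta^2$ at $\zeta=0$, we get $E\zeta^2=h\rho$ and $h>0$. Comparing leading coefficients gives $C=-\sigma$. We now have two expressions for $\dot\pi_2$, one from the equation and one by direct differentiation:

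$$h\nu\dot R+\sigma(1+\ell\zeta)+\sigma h(\zeta^2-R)=\dot\sigma(\zeta^2-R)+2\sigma\ell\zeta-h\dot R. \tag{A.5}$$

Next, $R=\pi_2-\sigma(2\eta\zeta-\rho)$ gives $ER=\sigma\rho$ and $E(\zeta R)=-2\eta\sigma h\rho$. Also $ER'=-2\eta$ and $E(\zeta\dot R)=2\eta h$. Substituting (A.4) into the identity $E(R'+Ru'/u)=0$ yields

$$\sigma\ell\rho=2\eta\,(1-\sigma h\rho-\nu h). \tag{A.6}$$

Suppose $\eta\ne0$. At $\zeta=\rho/(2\eta)$ we have $\zeta^2=R$, and (A.5) gives

$$\sigma\ell\rho/(2\eta)=\sigma+h(\nu+1)(3-4\eta^2/\rho).$$

Together with (A.6), this implies

$$h\{4(\nu+1)(1-\eta^2/\rho)+\sigma\rho\}=0,$$

although the left side is positive. Hence $\eta=0$. Then $\ell=0$ by (A.6), and $u'/u$ is odd in $\zeta$ by (A.4). ∎

### *Conditional means that are linear in one direction*

Let $F$ be a positive multiple of a density of Gaussian type on $\mathbb R^n$, $n\ge2$. For $\theta\ne0$ define

$$m_j(x,\theta)=\int s^jF(x+s\theta)\,ds,\qquad u=m_0,\qquad\mu=m_1/u.$$

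Thus $x+\mu\theta$ is the conditional mean on the line through $x$ with direction $\theta$. By (2.2), the $m_j$ are jointly analytic and entire of order at most two in $x$. They have Gaussian decay, as do their $x$-derivatives, along real lines not parallel to $\theta$.

The function $F$ is elliptical if and only if $\mu(\cdot,\theta)$ is affine for every $\theta$ (Eaton (1986)). Indeed, after standardization this condition says that the gradient of the characteristic function is radial. The next result is the core of our argument. Directional derivatives act on $x$.

**PROPOSITION A.1.** *Suppose that $F$ is not elliptical. Let $v(\theta)$ be a real-analytic vector field on an open set $\Theta\subseteq\mathbb R^n\setminus\{0\}$, such that $\partial_{v(\theta)}\mu(x,\theta)$ does not depend on $x$. Then $\partial_{v(\theta)}^3\log u(x,\theta)=0$ for all $x$ and all $\theta\in\Theta$.*

PROOF. We have $\mu(x+s\theta,\theta)=\mu(x,\theta)-s$, while $u$ is invariant along $\theta$. Adding a multiple of $\theta$ to $v$, we may therefore assume $\partial_v\mu=0$. By analyticity, $\mu(\cdot,\theta)$ is non-affine for a dense open set of $\theta$. It suffices to treat such a $\theta$, with $v(\theta)\ne0$. Then $v$ and $\theta$ are independent, and $n\ge3$.

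*Step 1: moment equations.* We use a centered form of the relations behind John's (1938) equation for line integrals. Write $\partial_i=\partial/\partial x_i$, $\mu_i=\partial_i\mu$ and $\mu_{ij}=\partial_i\partial_j\mu$. Put

$$D_i=\frac{\partial}{\partial\theta_i}-\mu\,\partial_i,\qquad\omega_i=D_i\mu,\qquad c_j=\int(s-\mu)^jF(x+s\theta)\,ds.$$

Differentiation under the integral gives

$$D_ic_j=\partial_ic_{j+1}+(j+1)c_j\mu_i-jc_{j-1}\omega_i.$$

Write $c=c_2>0$. Since $c_0=u$ and $c_1=0$, the cases $j=0,1,2$ read

$$D_iu=u\mu_i,\qquad\partial_ic=u\omega_i,\qquad D_ic=\partial_ic_3+3c\mu_i. \tag{A.7}$$

Apply $\partial_j$ to the last equation and use $\partial_jD_i=D_i\partial_j-\mu_j\partial_i$. This gives

$$\partial_i\partial_jc_3+3c\mu_{ij}=u\,\Omega_{ij},\qquad\Omega_{ij}=D_i\omega_j-2\mu_i\omega_j-\mu_j\omega_i. \tag{A.8}$$

Now restrict to a line $x+tv(\theta)$. The function $\mu$ and its $x$-derivatives are constant in $t$. If $\partial_v^{\,j+1}\varphi\equiv0$, then differentiating $\partial_v^{\,j+2}\varphi\equiv0$ in $\theta$ shows that $\partial_v^{\,j+2}(\partial\varphi/\partial\theta_i)\equiv0$. So each $\theta$-derivative raises the degree in $t$ by at most one. *Hence $\omega_i$ and $\Omega_{ij}$ are polynomials in $t$, of degrees at most one and two.*

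Let a vector subscript denote contraction with that vector, and put $\tilde c=\partial_vc_3$. Then

$$\tilde c=\sum_iv_iD_ic,\qquad\partial_j\tilde c=u\,\Omega_{vj}. \tag{A.9}$$

On each line, $c'=u\omega_v$ and $c_3''=u\Omega_{vv}$, and $c,c_3,\tilde c$ decay rapidly. So $\omega_v$ is orthogonal to $1$, and $\Omega_{vv}$ is orthogonal to $1$ and $t$, for the weight $u$. In terms of its monic orthogonal polynomials,

$$\omega_v=\beta_1\pi_1,\qquad\Omega_{vv}=\beta_2\pi_2,\qquad\pi_1=t-t_0.$$

Here $\beta_1\ne0$ because $c>0$. The coefficients are analytic in $(x,\theta)$.

*Step 2: the case $\beta_2(\cdot,\theta)\equiv0$.* Here $c_3(\cdot,\theta)\equiv0$ by decay. Some $\mu_{ij}$ is nonzero on a dense set of lines. On these, (A.8) gives $c=uq$, with $q$ a positive polynomial of degree at most two. Thus $u'/u=(\beta_1\pi_1-q')/q$. If $q$ had degree two, $u'/u$ would be bounded, contradicting Gaussian decay. So $q$ is constant and $\log u$ is quadratic in $t$, as required.

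*Step 3: otherwise, a counterexample has just two complex zeros.* Suppose that $\beta_2(\cdot,\theta)\not\equiv0$ and that the conclusion fails at $\theta$.

The function $x\mapsto\int c\,dt$ is positive. Since $c\le m_2$, it tends to zero in directions orthogonal to $\theta$ and $v$. Its derivative along a vector $e$ is $\omega_e(t_0)\int u\,dt$, so $\omega_e(t_0)\not\equiv0$ for some $e$. By analyticity, we can choose $x$ such that

$$\beta_2\ne0,\qquad\omega_e(t_0)\ne0,\qquad(\log u)'''\not\equiv0.$$

These conditions persist for nearby $(x,\theta)$.

Equality of mixed derivatives of $c$ and $\tilde c$ gives

$$\partial_e(u\omega_v)=(u\omega_e)',\qquad\partial_e(u\Omega_{vv})=(u\Omega_{ve})'. \tag{A.10}$$

Put $\Delta=\omega_e\Omega_{vv}-\omega_v\Omega_{ve}$. Eliminating $\partial_eu$, we get

$$\Delta\,u'/u=\Omega_{vv}(\partial_e\omega_v-\omega_e')-\omega_v(\partial_e\Omega_{vv}-\Omega_{ve}').$$

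The right side has degree at most three. Also $\Delta(t_0)=\omega_e(t_0)\beta_2\pi_2(t_0)\ne0$. So $u'/u$ is rational. It is unbounded by Gaussian decay, whence $\deg\Delta\le2$.

As a function of $t$, $u$ is entire of order at most two and positive on the real axis. It must have a zero, since $\log u$ is not quadratic. Its zeros are therefore one conjugate pair, the roots of $\Delta$. Thus

$$u=AR(t)^\nu\exp\{-\lambda(t-t_1)^2/2\},$$

where $R$ is the monic multiple of $\Delta$, $\nu$ is a positive integer, and $\lambda>0$. The integer $\nu$ is a residue of $u'/u$, so it is locally constant. The other parameters are smooth in $(x,\theta)$.

*Step 4: such a weight is symmetric.* Comparing terms of order $t^3$ in the first equation of (A.10), divided by $u$, gives $\partial_e\lambda=0$. Keep $\theta$ fixed and move the base point along $x+\tau e$. Recenter and rescale $t$ so that the exponential factor is $e^{-t^2/2}$.

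The functions $c$ and $\tilde c$ vanish at $\pm\infty$, and their derivatives are multiples of $\pi_1u$ and $\pi_2u$. So they equal $e^{-t^2/2}$ times polynomials of degrees $2\nu$ and $2\nu+1$.

The derivative $\partial_\tau$ at fixed recentered $t$ is $\partial_e$ plus a multiple of $\partial_v$. By (A.7) and (A.9), both $\partial_\tau c$ and $\partial_\tau\tilde c$ are polynomial multiples of $u$. Counting degrees, and using $\int\tilde c\,dt=0$, we find

$$\partial_\tau c=\gamma_1u,\qquad\partial_\tau\tilde c=\gamma_2\pi_1u.$$

Evaluation at the mean shows that $\gamma_1=\omega_e(t_0)\neq0$. Differentiating in $t$ gives (A.3). By Lemma A.3, $u$ and $R$ are even in $t-t_0$. Hence $c$ is even and $\tilde c$ is odd. This holds for all nearby $(x,\theta)$.

*Step 5: the contradiction.* Return to the original $t$. Let $z(\theta)=x+t_+(\theta)v(\theta)$, where $t_+$ is the zero of $u$ in the upper half-plane. The identity $\mu(x+tv(\theta),\theta)=\mu(x,\theta)$ extends $\mu$ holomorphically to a neighborhood of the complex line. So (A.7) and (A.9) hold at $z(\theta)$.

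Since $t_+-t_0$ is purely imaginary and $c$ is even, $c(z(\theta),\theta)$ is real for all nearby $\theta$. At $z(\theta)$ we have $\partial_ic=u\omega_i=0$. By (A.9), therefore,

$$\tilde c(z(\theta),\theta)=\sum_iv_i\frac{\partial}{\partial\theta_i}\big[c(z(\theta),\theta)\big]$$

is real. It is also purely imaginary, because $\tilde c$ is odd. So it is zero.

As $\tilde c'=\beta_2\pi_2u$, the function $\tilde c$ now vanishes to order at least $\nu+1$ at both zeros of $R$. Its polynomial factor has degree $2\nu+1$, so $\tilde c\equiv0$. This contradicts $\beta_2\ne0$. ∎

### *Proof of Theorem 3.1*

If $r_k=k$, then (a) follows from (2.3) and Proposition 2.2. The same is true if $\dim N\le r_k$.

Assume $r_k<k$ and put $r=r_{p-1}$. Proposition 2.1, applied within each hyperplane and then in $\mathbb R^p$, gives $d\le r\le r_k$. Let $\kappa=p-1-r\ge1$ and $V=S^\perp$, so that $\dim V\ge2$. Every hyperplane window has $\dim K_T\ge\kappa$.

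Write $z=(a,y)\in S\oplus V$, and regard each $g\in\mathcal F$ as a function of $a$. For nonzero $b\in V$, define $m_j(z,b)$, $u(z,b)$ and $\mu(z,b)$ as above, using the slice $F=f(a,\cdot)$. Let

$$W_b=\{w\in V:\ \partial_e\partial_w\mu(z,b)=0\text{ for all }z\in\mathbb R^p,\ e\in V\}.$$

*Step 1: $\dim(W_b\cap b^\perp)\ge\kappa$ for every unit $b\in V$.*

There is an $\alpha\in S$ such that no nonzero analytic function on $S$ vanishes on the supports of all the distributions $\partial_\alpha g$. Otherwise, multiplying such functions over a basis of $S$ would show that the regression is piecewise constant.

Consider the hyperplane window orthogonal to $b+\epsilon\alpha$. Parametrize the lines of that direction by their intersections $(a,y)$ with $b^\perp$. The marginal regression functions are

$$h_{g,\epsilon}(a,y)=\frac{\int(gf)(a+\epsilon s\alpha,\,y+sb)\,ds}{\int f(a+\epsilon s\alpha,\,y+sb)\,ds}.$$

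Taylor expansion of a test function shows that the numerator is

$$gu+\epsilon\,\partial_\alpha(gm_1)+\tfrac12\epsilon^2\partial_\alpha^2(gm_2)+O(\epsilon^3) \tag{A.11}$$

as a distribution on $b^\perp$. The denominator has the same expansion with $g=1$, locally uniformly with all derivatives. Hence $h_{g,\epsilon}=g+\epsilon\mu\,\partial_\alpha g+O(\epsilon^2)$.

For each $\epsilon$, choose $\kappa$ orthonormal vectors in $b^\perp$ along which all the $h_{g,\epsilon}$ are invariant. Each such vector $v_\epsilon=(\gamma_\epsilon,w_\epsilon)\in S\oplus V$ satisfies

$$\partial_{\gamma_\epsilon}g+\epsilon\,\partial_{v_\epsilon}(\mu\,\partial_\alpha g)=O(\epsilon^2).$$

The linear map $\gamma\mapsto(\partial_\gamma g)_{g\in\mathcal F}$ is injective on $S$. Finitely many $g$ and test functions already witness this, so $\gamma_\epsilon=O(\epsilon)$. Along a subsequence, $\gamma_\epsilon/\epsilon\to\gamma$ and $w_\epsilon\to w$, with

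$$\partial_\gamma g+(\partial_w\mu)\,\partial_\alpha g=0.$$

Differentiating along $e\in V\cap b^\perp$ gives $(\partial_e\partial_w\mu)\,\partial_\alpha g=0$. By the choice of $\alpha$, $\partial_e\partial_w\mu=0$ on $b^\perp$. Since $\mu(z+sb,b)=\mu(z,b)-s$, it follows that $w\in W_b$. The $\kappa$ limits $w$ are orthonormal, which proves the claim.

*Step 2: if some slice $f(a,\cdot)$ is not elliptical, then* (a) *holds.*

Ellipticity of a slice is the vanishing of the functions $\partial_e\partial_w\mu$, which are analytic in $a$. So the non-elliptical slices are dense.

The space $W_b$ is the common kernel of matrices analytic in $b$. Its dimension is minimal on a dense open set of $b$. There, each $w\in W_b$ extends to a local analytic section. Proposition A.1 and continuity in $a$ give $\partial_w^3\log u(z,b)=0$ for all $z$.

For unit $b$, the restriction of $u(\cdot,b)$ to $T=b^\perp$ is the standardized density $f_T$ of $P_TZ$. By Lemma A.1, $f_T/\phi_T$ is invariant along $W_b\cap b^\perp$, where $\phi_T$ is the standard normal density on $T$.

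Introduce an auxiliary regression in which $Y^*$ is a fair coin, and $Z^*$ has density $f$ or $\phi$ according to its value. Its central subspace is $G^\perp$. By Step 1 and the preceding paragraph, a dense set of hyperplanes containing $S$ have a marginal DRS for $Y^*$ that contains $S$ and has dimension at most $r$. Proposition 2.1, whose proof does not use standardization, gives $\dim(S+G^\perp)\le r$. Thus $\dim N\le r_k$, and (a) follows.

*Step 3: if every slice is elliptical, then $S_T=P_TS$ almost everywhere.*

By Lemma A.2, the law of $(Y,Z)$ is invariant under the orthogonal group of $V$. Let $T$ have dimension $k$ or $p-1$. In either case $K_T\ne\{0\}$ and $\dim T>d$.

We have the orthogonal decomposition $T=P_TS\oplus(T\cap V)$. Every orthogonal map of $T\cap V$, extended by the identity, preserves $T$ and the joint law. It therefore preserves $K_T$. Hence

$$K_T=(K_T\cap P_TS)\oplus(K_T\cap V),$$

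and the second summand is either $\{0\}$ or $T\cap V$.

The first summand vanishes for all $T$ near a window $T_0\supseteq S$. Otherwise (A.1) would produce a unit vector in $K_{T_0}\cap S$, whereas $S_{T_0}=S$. So $S_T=P_TS$ on an open set of windows. By Proposition 2.2, this holds for almost every window of dimension $k$ or $p-1$. If $N=S$, we have (a).

*Step 4: if moreover $N\ne S$, then the last assertion of* (b) *holds.*

Fix orthonormal $b,e\in V$. By Step 3 and (A.1), $\partial_eh_{g,\epsilon}=0$ for all $\alpha\in S$ and all $\epsilon$. On $b^\perp$, symmetry gives $m_1=0$, so (A.11) yields

$$h_{g,\epsilon}=g+\frac{\epsilon^2}{2u}\big(m_2\,\partial_\alpha^2g+2\,\partial_\alpha m_2\,\partial_\alpha g\big)+O(\epsilon^3).$$

Put $\chi=\partial_e(m_2/u)$ and $q=\partial_e(\nabla_am_2/u)$. Differentiating along $e$ and polarizing in $\alpha$, we obtain, for every fixed $y\perp b$,

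$$\chi\,\nabla^2g+q(\nabla g)'+(\nabla g)q'=0. \tag{A.12}$$

Rotational symmetry and integration by parts give $\partial_em_2=-(e'y)u$ on $b^\perp$. If $\chi\equiv0$, then $\partial_e\log u=-(e'y)u/m_2$ and $\partial_e^3\log u=0$. By Lemma A.1, $e'Z$ would be standard normal and independent of $P_SZ$. The spherical slices would then all be standard normal, contrary to $N\ne S$.

So we can fix $y$ with $\chi(\cdot,y)\not\equiv0$. On a ball where this analytic function has no zero, solutions of (A.12) are smooth, because the trace of (A.12) is an elliptic equation. Along segments, (A.12) is a linear ordinary differential equation for $\nabla g$. Hence $g$ is determined on the ball by its value and gradient at the center, and the solutions span a space of dimension at most $d+1$. ∎
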